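# Kernel density estimation near the parametric rate: the limits set by the tails

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constant factors, how fast the mean integrated squared error of a kernel estimator can decrease when the tails of the density are prescribed. Let $(a_n)$ and $(r_n)$ be any positive nondecreasing sequences. Some square integrable density on $\mathbb R^d$ has mass at most $1/n$ outside a ball of radius $O(r_n)$, and admits kernel estimators with error $O(a_n^d/n)$, if and only if
$$\sum_{k\le n}\frac1{kr_k}=O(a_n)\qquad\text{and}\qquad\sum_{k\le n}\frac1{ka_k}=O(r_n).$$
Superkernels attain all these rates. The criterion is the same for arbitrary estimators, if the rate is required uniformly over the location mixtures of the density. We also obtain the exact asymptotic minimax risk for normal location mixtures, and show that no sub-Gaussian density with the same variance parameter gives a smaller constant in the upper limit.

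*AMS Subject Class.:* Primary 62G07. Secondary 62C20, 42A38.

## 1. Introduction

Given independent observations $X_1,\dots,X_n$ with density $f\in L_2(\mathbb R^d)$, the kernel estimator with kernel $K$ and bandwidth $h>0$ is
$$f_{n,K,h}(x)=\frac1{nh^d}\sum_{i=1}^nK\Big(\frac{x-X_i}h\Big).$$
The accuracy of an estimator $\hat f_n$ will be measured by
$$\mathrm{MISE}_f(\hat f_n)=E_f\int(\hat f_n-f)^2 .$$
We write $\varphi_g(t)=\int e^{i\langle t,x\rangle}g(x)\,dx$, and call $K\in L_1\cap L_2$ a superkernel if $\varphi_K=1$ near the origin.

Watson and Leadbetter (1963) found the best kernel for each $f$ and $n$, and showed that its MISE is at least of order $n^{-1}$. Davis (1977) and Chacón, Montanero and Nogales (2007) described when a fixed kernel reaches that order on the line. Under mild conditions on $K$, it does so exactly when $K$ is a superkernel and $\varphi_f$ has bounded support. The second requirement excludes every density with bounded support or exponentially decreasing tails. This raises the question of how close to $n^{-1}$ one can come for such densities.

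The usual results on nearly parametric rates start from a specified decay of $\varphi_f$. This applies to the upper bounds of Chacón, Montanero and Nogales (2007) and Glad, Hjort and Ushakov (2007), and to the sharp minimax results of Ibragimov and Khasminskii (1982) and Efromovich (2008). For normal location mixtures, Kim (2014) and Kim and Guntuboyina (2022) showed that the minimax MISE has order $(\log n)^{d/2}/n$.

In this paper we start from the tails instead. We prove two inequalities that link the quantiles of any square integrable density to its best rate of estimation (Theorem 1). We then show that there is no other obstruction (Theorem 2). Only monotonicity is assumed of the tail bound and of the factor $a_n$ in the rate. For normal tails we also find the sharp constant (Theorem 3).

These results are forms of the uncertainty principle, and they owe much to the theorems of Hardy (1933), Morgan (1934), Ingham (1934), Hirschman (1950) and Beurling (see Koosis, 1988, Ch. VII). One difference is that the best kernel can select frequencies wherever they lie. We must therefore bound the measure of the set where $|\varphi_f|$ is large, as in Nazarov (1993), rather than its diameter. The proofs also give a necessary and sufficient condition for a function and its Fourier transform to have prescribed rapid monotone decay, up to dilation (Theorem 4).

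## 2. Main results

We compare three optimal errors. The first two are
$$\Phi(n,f,K)=\inf_{h>0}\mathrm{MISE}_f(f_{n,K,h}),\qquad W(n,f)=\inf_{K\in L_2}\mathrm{MISE}_f(f_{n,K,1}).$$
In $W$ the kernel may depend on both $n$ and $f$, and it need not be integrable.

No lower bound at a single density can hold for all estimators, since one of them is identically equal to $f$. However, the guarantee that a kernel estimator gives at $f$ extends to every location mixture $f*\mu$, where $\mu$ is a probability measure. We ask the same of its competitors, and put
$$\Psi(n,f)=\inf_{\hat f_n}\sup_\mu\mathrm{MISE}_{f*\mu}(\hat f_n).$$
Here the infimum is over all estimators, which may use knowledge of $f$.

To make the comparison precise, let $k$ be the Fourier transform of $K$. By Parseval's identity,
$$\mathrm{MISE}_f(f_{n,K,1})=(2\pi)^{-d}\int\Big\{|1-k|^2|\varphi_f|^2+\frac1n|k|^2(1-|\varphi_f|^2)\Big\}.\tag{1}$$
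The minimizer $k=n|\varphi_f|^2/\{1+(n-1)|\varphi_f|^2\}$ takes values in $[0,1]$, and $|\varphi_{f*\mu}|\le|\varphi_f|$. Hence, with $\|\cdot\|$ denoting the $L_2$ norm,
$$\Psi(n,f)-\|f\|^2/n\le W(n,f)\le\Phi(n,f,K).\tag{2}$$

The tails of $f$ are described by the quantiles
$$q_n(f)=\inf\{\rho\ge0:P_f(|X|>\rho)\le1/n\}.$$
Roughly, $q_n(f)$ is the radius of a sample of size $n$.

**Theorem 1.** *For every density $f\in L_2(\mathbb R^d)$ there are constants $c,C>0$, depending on $f$, such that for all $n$*
$$\{n\Psi(n,f)\}^{1/d}\ge c\sum_{k=1}^n\frac1{k\{1+q_k(f)\}}$$
*and*
$$\sum_{k=1}^n\frac1{k\{k\Psi(k,f)\}^{1/d}}\le C\{1+q_n(f)\}.$$

The two inequalities are exchanged when the radius of the sample and the normalized error change places. Our main result says that together they describe all the possibilities.

**Theorem 2.** *Let $(a_n)$ and $(r_n)$ be positive nondecreasing sequences, and let $\mathcal T$ be the set of densities $f\in L_2(\mathbb R^d)$ with $q_n(f)=O(r_n)$. Then the four conditions below are equivalent.*

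*i) $\sum_{k\le n}1/(kr_k)=O(a_n)$ and $\sum_{k\le n}1/(ka_k)=O(r_n)$.*

*ii) Some $f\in\mathcal T$ satisfies $\Phi(n,f,K)=O(a_n^d/n)$ for every superkernel $K$.*

*iii) Some $f\in\mathcal T$ satisfies $W(n,f)=O(a_n^d/n)$.*

*iv) Some $f\in\mathcal T$ satisfies $\Psi(n,f)=O(a_n^d/n)$.*

In ii) a single density serves for all sample sizes, and the bandwidth is a constant multiple of $1/a_n$. Thus any one superkernel attains every rate that is compatible with a given tail bound.

**Remark 1.** Taking $a_n=1$, the parametric rate is compatible with the tail bound $(r_n)$ exactly when $\sum1/(kr_k)<\infty$. Taking $r_n=1$, the rate $a_n^d/n$ is possible for some density with bounded support exactly when $\sum1/(ka_k)<\infty$. In each case the other condition in i) follows by monotonicity.

**Remark 2.** Either condition in i) implies $\log n=O(a_nr_n)$, which is not sufficient. The pairs $(a_n,r_n)=(1,\log(n+1))$ and $(\log(n+1),1)$ show that neither condition can be dropped.

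**Remark 3.** Finite mixtures of translates of $f$ approximate any $f*\mu$ in both $L_1$ and $L_2$. By Fatou's lemma, $\Psi(n,f)$ is therefore a lower bound for the minimax MISE of every convex, translation invariant class containing $f$. So one light-tailed member limits the rate for the whole class.

We now turn to exact constants. Let $\lambda_f(\varepsilon)$ be the Lebesgue measure of $\{t:|\varphi_f(t)|\ge\varepsilon\}$, and let $\omega_d$ be the volume of the unit ball.

**Theorem 3.** *Let $f\in L_2(\mathbb R^d)$ be a density with all moments finite.*

*i) If $\lambda_f(e^{-A})\sim cA^\beta$ as $A\to\infty$, for some $c,\beta>0$, then*
$$\Psi(n,f)\sim W(n,f)\sim\frac{\lambda_f(n^{-1/2})}{(2\pi)^dn}.$$
*In particular, the minimax MISE over all location mixtures of $N(0,\sigma^2I_d)$ is asymptotic to $\omega_d(2\pi\sigma)^{-d}(\log n)^{d/2}/n$.*

*ii) If $E_fe^{\langle s,X\rangle}\le Ce^{\sigma^2|s|^2/2}$ for some $C,\sigma>0$ and all $s\in\mathbb R^d$, then*
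$$\limsup_{n\to\infty}\frac{n\Psi(n,f)}{(\log n)^{d/2}}\ge\frac{\omega_d}{(2\pi\sigma)^d},$$
*and the same holds with $W$ in place of $\Psi$.*

Under the assumptions of i), the Watson–Leadbetter bound, which was derived for kernel estimators, is thus the exact asymptotic minimax risk among all estimators. Part ii) says that the normal density is the easiest sub-Gaussian density, as measured by the upper limit.

The Fourier analysis behind Theorem 2 can be stated separately. Call $U:[0,\infty)\to[0,\infty]$ a weight if it is nondecreasing, $U(1)<\infty$ and $U(x)/\log x\to\infty$ as $x\to\infty$. Put $U^{\leftarrow}(u)=\inf\{x\ge1:U(x)\ge u\}$.

**Theorem 4.** *Let $U$ and $V$ be weights. There exist a nonzero $g\in L_1(\mathbb R)$ and constants $c,C>0$ with*
$$|g(x)|\le Ce^{-U(c|x|)},\qquad|\varphi_g(t)|\le Ce^{-V(c|t|)}\qquad(x,t\in\mathbb R)$$
*if and only if, as $A\to\infty$,*
$$\int_1^A\frac{du}{U^{\leftarrow}(u)}=O(V^{\leftarrow}(A))\qquad\text{and}\qquad\int_1^A\frac{du}{V^{\leftarrow}(u)}=O(U^{\leftarrow}(A)).$$
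*In that case $g$ can be taken to be a density.*

**Remark 4.** This is a form of the non-triviality problem for the spaces of Gelfand and Shilov (1968, Ch. IV). Hardy (1933) and Morgan (1934) treat powers, and Ingham (1934) treats bounded support. Hirschman (1950) has uniqueness theorems of a related integral type, and Debrouwere and Vindas (2018) treat functions analytic in a strip. Several of these results also identify the critical dilation, which Theorem 4 does not. We do not know of an earlier necessary and sufficient condition for two arbitrary weights.

## 3. An illustration

Table 1 lists the conclusion of Theorem 2 for several tail bounds. The constants $c,C>0$ are unspecified, and the formulas for $r_n$ are meant for large $n$.

| Bound on $P(\lvert X\rvert>x)$ | $r_n$ | Rate $a_n^d/n$ is possible if and only if |
|---|---|---|
| $Ce^{-cx^p}$, $0<p<1$ | $(\log n)^{1/p}$ | always |
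| $Ce^{-cx/\log(e+x)}$ | $\log n\,\log\log n$ | $\log\log\log n=O(a_n)$ |
| $Ce^{-cx}$ | $\log n$ | $\log\log n=O(a_n)$ |
| $Ce^{-cx^p}$, $p>1$ | $(\log n)^{1/p}$ | $(\log n)^{1-1/p}=O(a_n)$ |
| bounded support | $1$ | $\sum1/(ka_k)<\infty$ |

*Table 1. Rates attained by some density with the given tails, for positive nondecreasing $(a_n)$.*

In the first four rows the first inequality in i) decides the matter, and there is a fastest rate. By Theorem 1, it cannot be improved even along a subsequence. In the last row the second inequality decides, and there is no fastest rate. On the line, for instance, no density with bounded support admits kernel estimators with MISE $O(\log n\,\log\log n/n)$. For every $\varepsilon>0$, however, one of them admits the rate $\log n\,(\log\log n)^{1+\varepsilon}/n$.

The density $(1-\cos x)/(\pi x^2)$, used in the simulations of Chacón, Montanero and Nogales (2007), has $q_n$ of order $n$. The first row shows that the parametric rate survives under far lighter tails.

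## 4. Proofs

We write $\lesssim$ for inequality up to a constant that does not depend on the running index, and $\asymp$ when it holds in both directions. Put $n_j=2^{2^j}$ for $j\ge0$. For a positive nondecreasing sequence $y=(y_j)_{j\ge0}$, let
$$S_j(y)=\sum_{i=0}^j\frac{2^i}{y_i}.$$
Monotonicity gives
$$S_{j+1}(y)\le3S_j(y).\tag{3}$$
The sum of $1/k$ between $n_i$ and $n_{i+1}$ is of order $2^i$. So if $y_j=b_{n_j}$, with $(b_k)$ positive and nondecreasing, then
$$\sum_{k\le n}\frac1{kb_k}\asymp S_j(y)\qquad(n_j\le n<n_{j+1}).\tag{4}$$
A pair $(x,t)$ of positive nondecreasing sequences is called *admissible* if $S_j(x)\lesssim t_j$ and $S_j(t)\lesssim x_j$. By (4), condition i) of Theorem 2 says that $x_j=r_{n_j}$ and $t_j=a_{n_j}$ form an admissible pair.

We need three lemmas. The first uses the classical Poisson inequality, and propagates smallness from one level to another in the manner of Beurling.

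**Lemma 1.** *Let $g\in L_1(\mathbb R^d)$ be complex valued, with $0<\int|g|\le1$. Suppose that $\int_{|y|>x_j}|g|\le1/n_j$ for a positive nondecreasing sequence $x$, and put $\tau_j=1+\lambda_g(1/n_j)^{1/d}$. Then $(x,\tau)$ is admissible.*

*Proof.* Multiplying $g$ by a character, we may assume that $\varphi_g(0)\neq0$. For a unit vector $\xi$, let $T_\xi(\varepsilon)$ be the measure of $\{s>0:|\varphi_g(s\xi)|\ge\varepsilon\}$. Let $d\xi$ be the uniform probability on the sphere. Since $s^{d-1}$ is nondecreasing, polar coordinates give
$$\lambda_g(\varepsilon)\ge\omega_d\int T_\xi(\varepsilon)^d\,d\xi.\tag{5}$$

Fix $\xi$; no constant below depends on it. Write
$$\psi(s)=\varphi_g(s\xi),\qquad\psi_j(z)=\int_{|y|\le x_j}e^{iz\langle\xi,y\rangle}g(y)\,dy,\qquad E_j=\{s\in\mathbb R:|\psi(s)|\ge1/n_j\}.$$
The sets $E_j$ increase, and they are compact by the Riemann–Lebesgue lemma. By (5) and Jensen's inequality,
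$$\int|E_j|\,d\xi\lesssim\tau_j.\tag{6}$$
On the real line $|\psi_j|\le1$ and $|\psi_j-\psi|\le1/n_j$. Therefore, with $L_i=\log n_i=2^i\log2$,
$$\log|\psi_j|\le-L_i/2\quad\text{outside }E_i,\qquad1\le i\le j.\tag{7}$$

The functions $e^{\pm ix_jz}\psi_j(z)$ are bounded in the upper and lower half-planes, respectively. Hence
$$\log|\psi_j(z)|\le x_j|\operatorname{Im}z|+\frac1\pi\int\frac{|\operatorname{Im}z|}{|u-z|^2}\log|\psi_j(u)|\,du.$$
Average this over the circle with real centre $s$ and radius $\delta$. On that circle $|u-z|^2\le2\{(u-s)^2+\delta^2\}$, and the mean of $|\operatorname{Im}z|$ is $2\delta/\pi$. As $\log|\psi_j|$ is subharmonic, and nonpositive on the real line,
$$\log|\psi_j(s)|\le x_j\delta+\frac1{\pi^2}\int\frac{\delta\log|\psi_j(u)|}{(u-s)^2+\delta^2}\,du.\tag{8}$$

*First inequality.* Let $j$ be so large that $0\in E_{j-8}$ and $2n_j^{-1/160}<n_j^{-1/256}=1/n_{j-8}$. Take $s=\max E_{j-8}$ and $\delta=L_j/(160x_j)$. If at least half of $(s,s+\delta)$ lay outside $E_j$, then (7) and (8) would give
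$$\log|\psi_j(s)|\le\frac{L_j}{160}-\frac{L_j}{8\pi^2}\le-\frac{L_j}{160}.$$
This would imply $|\psi(s)|<1/n_{j-8}$, contrary to the choice of $s$. Since $(s,s+\delta)$ does not meet $E_{j-8}$, we conclude that
$$|E_j|-|E_{j-8}|\ge\frac{L_j}{320x_j}.$$
Summation gives $S_j(x)\lesssim1+|E_j|$, and (6) yields $S_j(x)\lesssim\tau_j$.

*Second inequality.* By (7), $-\log|\psi_j|\ge\frac14\sum_{i=1}^jL_i\mathbf 1_{E_i^c}$. Also,
$$\int_{E_i^c}\frac{du}{1+u^2}\ge2\int_{|E_i|/2}^\infty\frac{du}{1+u^2}\ge\frac2{1+|E_i|}.$$
For large $j$ we have $|\psi_j(0)|\ge|\varphi_g(0)|/2$. So (8), with $s=0$ and $\delta=1$, gives $\sum_{i\le j}2^i/(1+|E_i|)\lesssim x_j$. Integrating over $\xi$, and using Jensen's inequality and (6), we get $S_j(\tau)\lesssim x_j$. ∎

The next lemma is the converse. Its building blocks are the powers of $\sin y/y$ familiar from constructions such as Ingham's. We apply them alternately in space and in frequency, beginning with the level that requires the greatest accuracy. The two sums in the definition of admissibility then bound the spreading caused by the later steps, and positivity prevents the result from collapsing to zero.

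**Lemma 2.** *If $(x,t)$ is admissible, there are a bounded density $f$ on $\mathbb R$, with $\varphi_f$ integrable, and a constant $C$ such that, for every $j$,*
$$\int_{|y|>Cx_j}f\le n_j^{-64},\qquad\sup_{|y|>Cx_j}f(y)\le Cn_j^{-64},\qquad\sup_{|s|>Ct_j}|\varphi_f(s)|\le Cn_j^{-64}.$$

*Proof.* **Reduction.** Put $\tilde x_j=\min_{i\le j}4^{j-i}x_i$, and define $\tilde t$ likewise. These sequences are nondecreasing, they are bounded by $x$ and $t$, and their consecutive ratios are at most 4. Moreover,
$$S_j(\tilde x)\le\sum_{l\le j}\sum_{i\ge l}\frac{2^i}{4^{i-l}x_l}=2S_j(x).$$
By (3), $S_j(x)\le3^{j-i}S_i(x)\lesssim4^{j-i}t_i$ for all $i\le j$. So $S_j(\tilde x)\lesssim\tilde t_j$, and the same holds with the roles exchanged. After replacing $(x,t)$ by a large multiple of $(\tilde x,\tilde t)$, we may assume that
$$x_{j+1}\le4x_j,\qquad t_{j+1}\le4t_j,\qquad S_j(x)\le t_j,\qquad S_j(t)\le x_j.\tag{9}$$

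**The operators.** Let $\hat g$ denote the unitary Fourier transform. Put $p_j=2^{j+6}$, $b=130$ and
$$w_j(y)=(\sin y/y)^{2p_j}.$$
This is the characteristic function of a density supported in $[-2p_j,2p_j]$. It takes values in $[0,1]$, it is at most $4^{-p_j}$ for $|y|\ge2$, and it is at least $1/2$ for $|y|\le p_j^{-1/2}$.

Let $M_j$ be the operator that multiplies a function by $w_j(\cdot/x_j)$, and let $F_j$ multiply its Fourier transform by $w_j(\cdot/t_j)$. Put $A_j=F_jM_j$. Both $M_j$ and $F_j$ are contractions of $L_2$, and both preserve the cone $\{g:g\ge0,\ \hat g\ge0\}$. The operator $M_j$ does not enlarge the support of $g$, and it enlarges that of $\hat g$ by at most $2p_j/x_j$ on each side. The operator $F_j$ does not enlarge the support of $\hat g$, and it enlarges that of $g$ by at most $2p_j/t_j$.

Define
$$\Delta_j(g)=\max\big\{\|g\mathbf 1_{|y|>bx_j}\|,\ \|\hat g\mathbf 1_{|s|>bt_j}\|\big\}.$$
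We claim that, for every $g\in L_2$,
$$\Delta_j(A_lA_{l+1}\cdots A_jg)\le4^{-p_j}\|g\|,\qquad0\le l\le j.\tag{10}$$
Indeed, the part of $M_jg$ outside $[-2x_j,2x_j]$ has norm at most $4^{-p_j}\|g\|$, and the later operators do not increase that norm. They enlarge the support of the remaining part by at most $\sum_{i\le j}2p_i/t_i=128S_j(t)\le128x_j$. The bound in frequency follows in the same way, by splitting $\widehat{A_jg}$ at $\pm2t_j$.

**No collapse.** We use an inequality of Wiener (see Shapiro, 1975): if $g\in L_2$, $\hat g\ge0$ and $R\ge\delta>0$, then
$$\int_{-R}^R|g|^2\le\frac{5R}\delta\int_{-\delta}^\delta|g|^2.\tag{11}$$
To check it, let $\Lambda(y)=(1-|y|/\delta)_+$. Both $|g|^2$ and $\Lambda$ have nonnegative Fourier transforms, so $\int|g|^2\Lambda(\cdot-a)$ is largest at $a=0$. At most $2R/\delta+3$ translates of $\Lambda$ add up to 1 on $[-R,R]$, and (11) follows.

Call $g\ne0$ *$j$-localized* if $g\ge0$, $\hat g\ge0$ and $\Delta_j(g)\le2^{-p_j}\|g\|$. Let $g$ be $(j+1)$-localized, with $\|g\|=1$. By (9), at least half of $\int g^2$ comes from $|y|\le4bx_j$. So (11), with $\delta=x_j/\sqrt{p_j}$, gives
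$$\|M_jg\|^2\ge\frac1{160\,b\sqrt{p_j}}.$$
Since $bt_{j+1}+2p_j/x_j\le5bt_j$, the part of $\widehat{M_jg}$ outside $[-5bt_j,5bt_j]$ has norm at most $2^{-p_{j+1}}$. The part inside therefore has squared norm at least $1/(320b\sqrt{p_j})$. As $M_jg\ge0$, we may apply (11) to $\widehat{M_jg}$, with $\delta=t_j/\sqrt{p_j}$. Since $p_j\ge64$, we obtain
$$\|A_jg\|^2\ge\frac1{32000\,b^2p_j}\ge2^{-p_j}.\tag{12}$$
By (10) and (12), $A_jg$ is $j$-localized.

**Passage to the limit.** Fix $J$ and let $g_J(y)=\exp\{-t_Jy^2/(2x_J)\}$. By (9), $x_Jt_J\ge2^J$. The normal tail bound gives $\Delta_J(g_J)\le e^{-b^22^{J-1}}\|g_J\|$, so $g_J$ is $J$-localized. Define $g_j=A_jg_{j+1}$ for $j=J-1,\dots,0$. By (12),
$$\|g_0\|\ge2^{-(p_0+\dots+p_j)/2}\|g_{j+1}\|\ge2^{-p_j}\|g_{j+1}\|.$$
Together with (10), this shows that $G_J=g_0/\|g_0\|$ satisfies $\Delta_j(G_J)\le2^{-p_j}$ for every $j<J$.

The functions $G_J$ and their transforms thus have uniformly small tails in $L_2$. By the Kolmogorov–Riesz criterion (Pego, 1985), a subsequence converges in $L_2$ to some $G\ge0$. This limit has $\|G\|=1$ and $\Delta_j(G)\le2^{-p_j}=n_j^{-64}$ for all $j$.

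Take $f=G^2$. Its mass outside $[-bx_j,bx_j]$ is at most $4^{-p_j}$. Since $\varphi_f=\hat G*\hat G$, the Cauchy–Schwarz inequality gives $|\varphi_f(s)|\le2\cdot2^{-p_j}$ for $|s|>2bt_j$. As $t_j\le4^jt_0$, the function $\varphi_f$ decreases faster than any power. So $f$ has a bounded Lipschitz version. For that version $f(y)^2\lesssim\int_{|u|>|y|}f$, which gives the remaining bound. ∎

The last lemma turns the measure of a level set of $|\varphi_f|$ into a lower bound for all estimators, whatever the shape of the set. Its final step is the van Trees argument (Gill and Levit, 1995).

**Lemma 3.** *For each $\delta\in(0,1)$ there is $c=c(d,\delta)>0$ with the following property. Let $f\in L_2(\mathbb R^d)$ be a density, and let $\varepsilon\in(0,1)$ and $\rho,v>0$ satisfy*
$$P_f(|X|>\rho)\le c\varepsilon^2,\qquad v\le(2\pi)^{-d}\lambda_f(\varepsilon),\qquad(1+\rho^dv)^3\le cn\varepsilon^2.$$
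*Then $n\Psi(n,f)\ge(1-\delta)v$.*

*Proof.* We shall choose $\gamma\in(0,1/2)$ small in terms of $d$ and $\delta$, and then $c$ small in terms of $d$ and $\gamma$. Put
$$L=\max\{\rho/\gamma,(\gamma v)^{-1/d}\},\qquad N=\lceil vL^d\rceil-1,$$
so that $(1-\gamma)vL^d\le N\le\gamma^{-d}(1+\rho^dv)$. Let $Q,Q_1,Q_2$ be the centred cubes with sides $L$, $L+2\rho$ and $L+4\rho$. Write $f=f_0+f_1$, where $f_0=f\mathbf 1_{|y|\le\rho}$, and let $\eta=\int f_1\le c\varepsilon^2$.

Averaging over the translates of the lattice $(2\pi/L)\mathbb Z^d$, we find one containing $N+1$ points $s_0,\dots,s_N$ at which $|\varphi_f|\ge\varepsilon$. Consider the functions
$$u(y)=\mathbf 1_Q(y)\sum_{k=0}^Nc_ke^{-i\langle s_k,y\rangle}.$$
They satisfy $\|u\|^2=L^d\sum|c_k|^2$ and $\sup|u|^2\le2NL^{-d}\|u\|^2$.

The function $f_0*u$ is supported in a cube of side $2L$, on which the same exponentials are orthogonal. Also, $\varphi_{f_0*u}(s_k)=L^dc_k\varphi_{f_0}(s_k)$. Bessel's inequality gives $\|f_0*u\|\ge2^{-d/2}(\varepsilon-\eta)\|u\|$. Since $\|f_1*u\|\le\eta\|u\|$, for small $c$ we have
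$$\|f*u\|\ge\kappa\|u\|,\qquad\kappa=2^{-d/2-1}\varepsilon.$$

Among these functions we can therefore choose $N$ that have integral zero and whose convolutions with $f$ are orthonormal. Let $u_1,\dots,u_{2N}$ be their real and imaginary parts, and put $h_j=f*u_j$. Then
$$\sum_j\|h_j\|^2=N,\qquad\sum_j\|u_j\|^2\le\frac N{\kappa^2},\qquad\Big\|\sum_j\theta_jh_j\Big\|\le|\theta|\quad(\theta\in\mathbb R^{2N}).\tag{13}$$

Let $w=\gamma\kappa L^{d/2}/\{(2N)^{3/2}|Q_2|\}$. For $\theta\in[-w,w]^{2N}$ we have $|\sum\theta_ju_j|\le\gamma\mathbf 1_Q/|Q_2|$. Hence
$$p_\theta=f*\Big(\frac{\mathbf 1_{Q_2}}{|Q_2|}+\sum_j\theta_ju_j\Big)$$
is a location mixture of $f$, and $|p_\theta-p_0|\le\gamma p_0$.

On $Q_1$ we have $p_0\ge(1-\eta)/|Q_2|$. Outside $Q_1$ we have $h_j=f_1*u_j$, so that
$$h_j^2\le(f_1*u_j^2)(f_1*\mathbf 1_Q)\le(f_1*u_j^2)\,|Q_2|\,p_0.$$
With the convention $0/0=0$, it follows that, for small $c$,
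$$\sum_j\int\frac{h_j^2}{p_\theta}\le\frac{N|Q_2|}{1-\gamma}\Big(\frac1{1-\eta}+\frac\eta{\kappa^2}\Big)\le N|Q_2|\frac{1+\gamma}{1-\gamma}.\tag{14}$$

Give the $\theta_j$ independent priors with density $w^{-1}\cos^2\{\pi\theta_j/(2w)\}$ on $[-w,w]$. This density has Fisher information $\pi^2/w^2$. Let $\ell_j$ be the derivative in $\theta_j$ of the logarithm of the joint density of $(\theta,X_1,\dots,X_n)$. For any estimator with finite Bayes risk, integration by parts gives
$$E\Big\langle\hat f_n-p_\theta,\sum_j\ell_jh_j\Big\rangle=\sum_j\|h_j\|^2=N.$$
Moreover, $E\ell_j^2=nE\int h_j^2/p_\theta+\pi^2/w^2$. The Cauchy–Schwarz inequality, (13) and (14) yield
$$\Psi(n,f)\ge\frac N{n|Q_2|(1+\gamma)/(1-\gamma)+2\pi^2/w^2}.$$
Here $|Q_2|\le(1+4\gamma)^dL^d$ and, for small $c$,
$$2\pi^2/w^2\le C(d,\gamma)(1+\rho^dv)^3L^d/\varepsilon^2\le\gamma nL^d.$$
Since $N\ge(1-\gamma)vL^d$, the conclusion follows when $\gamma$ is small. ∎

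*Proof of Theorem 1.* Lemma 3, with $\varepsilon=1/2$ and a large fixed $\rho$, shows that $\liminf n\Psi(n,f)>0$. As $\Psi(n,f)$ is nonincreasing in $n$, the sequences
$$x_j=1+q_{n_j}(f),\qquad t_j=\inf_{n\ge n_j}\{n\Psi(n,f)\}^{1/d}$$
are positive and nondecreasing. By (4), it suffices to show that $(x,t)$ is admissible. Lemma 1 says that $(x,\tau)$ is admissible, where $\tau_j=1+\lambda_f(1/n_j)^{1/d}$. Note that $\tau_j\asymp\lambda_f(1/n_j)^{1/d}$, because $\lambda_f(1/2)>0$.

Fix a large $j_0$. Call $j$ *good* if $j\ge j_0$ and $x_{j+2}^d\le n_j$, and *bad* otherwise. For good $j$, apply Lemma 3 with
$$\delta=\tfrac12,\qquad\varepsilon=1/n_j,\qquad\rho=x_{j+2},\qquad v=\min\{(2\pi)^{-d}\lambda_f(\varepsilon),n_j\}.$$
The tail probability is at most $n_j^{-4}$, and $(1+\rho^dv)^3\le8n_j^6$. So the hypotheses hold for every $n\ge n_{j+4}=n_j^{16}$, and
$$t_{j+4}\gtrsim\min\{\tau_j,4^j\}\qquad\text{for good }j.\tag{15}$$

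Let $j\ge4$, and let $l$ be the largest good index not exceeding $j-4$. We have $S_l(x)\lesssim\tau_l$ and $S_l(x)\le2^{l+1}$, so (15) gives $S_l(x)\lesssim t_j$. The sum of $2^{i+2}/x_{i+2}$ over all bad $i$ is finite. Hence, by (3),
$$S_j(x)\le9S_{j-2}(x)\lesssim S_{l+2}(x)+1\lesssim t_j.$$
If there is no such $l$, the same argument gives $S_j(x)\lesssim1\lesssim t_j$.

Next, $S_j(t)\lesssim1+\sum_{i\le j-4}2^i/t_{i+4}$. By (15), the good indices contribute at most a multiple of $S_j(\tau)+1\lesssim x_j$. A bad index with $j_0\le i\le j-4$ has $n_i<x_j^d$, that is, $2^i<d\log_2x_j$. So the bad indices contribute at most a multiple of $1+\log x_j\le x_j$. Thus $S_j(t)\lesssim x_j$. ∎

*Proof of Theorem 2.* The implications ii) ⇒ iii) ⇒ iv) follow from (2), and iv) ⇒ i) follows from Theorem 1.

Assume i). Apply Lemma 2 to $x_j=r_{n_j}$ and $t_j=a_{n_j}$, and let $f$ be the product of $d$ copies of the resulting density. For $n_j\le n<n_{j+1}$ we have $n_j^{-64}\le n^{-32}$. Hence, for some $C$ and all $n\ge2$,
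$$P_f(|X|>Cr_n)\le dn^{-32},\qquad\sup_{|t|>Ca_n}|\varphi_f(t)|\le Cn^{-32}.$$
The first bound shows that $f\in\mathcal T$. If $\varphi_K(t)=1$ for $|t|\le s$, take $h=s/(Ca_n)$. Since $\varphi_K$ is bounded and $\varphi_f$ is integrable, the integrated squared bias is $O(n^{-32})$. The integrated variance is at most $\|K\|^2/(nh^d)=O(a_n^d/n)$. This proves ii). ∎

*Proof of Theorem 3.* Fix $\gamma\in(0,1/2)$ and $\delta\in(0,1)$. All moments being finite, Lemma 3 applies for large $n$ with $\varepsilon=n^{\gamma-1/2}$ and $\rho=n^{\gamma/(4d)}$. It gives
$$n\Psi(n,f)\ge(1-\delta)\min\big\{(2\pi)^{-d}\lambda_f(n^{\gamma-1/2}),\ n^{\gamma/4}\big\}.\tag{16}$$

For i), take $k=\mathbf 1\{n|\varphi_f|^2\ge1\}$ in (1). Then both $nW(n,f)$ and $n\Psi(n,f)$ are at most
$$(2\pi)^{-d}\int\min\{1,n|\varphi_f|^2\}=(2\pi)^{-d}\int_0^1\lambda_f\big(\sqrt{u/n}\big)\,du\sim(2\pi)^{-d}\lambda_f(n^{-1/2}).$$
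The last step is dominated convergence, since $\lambda_f(e^{-A})\lesssim(1+A)^\beta$. The matching lower bounds follow from (16) and (2), on letting $\gamma$ and $\delta$ tend to zero. For the normal density, $\lambda_f(e^{-A})=\omega_d(2A/\sigma^2)^{d/2}$.

For ii), we may rescale so that $\sigma=1$. By (16), (2) and the monotonicity of $\lambda_f$, it is enough to prove that
$$\limsup_{A\to\infty}A^{-d/2}\lambda_f(e^{-A})\ge2^{d/2}\omega_d.\tag{17}$$

Carleman's formula (Titchmarsh, 1939, §3.7) implies the following. If $F\not\equiv0$ is analytic on $\{|z|\ge1,\ \operatorname{Im}z\ge0\}$, then
$$\int_1^R\Big(\frac1{y^2}-\frac1{R^2}\Big)\log|F(y)F(-y)|\,dy+\frac2R\int_0^\pi\log|F(Re^{i\alpha})|\sin\alpha\,d\alpha$$
is bounded below as $R\to\infty$.

Fix a unit vector $\xi$. The function $\psi(z)=E_fe^{iz\langle\xi,X\rangle}$ is entire, and $|\psi(z)|\le Ce^{(\operatorname{Im}z)^2/2}$. Take $F(z)=\psi(\sqrt z)$, with $\sqrt z$ in the first quadrant. Then $\log|F(-y)|\le y/2+\log C$, and the term from the arc is bounded above. Substituting $y=s^2$, we obtain
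$$\int_1^{\sqrt R}\Big(\frac2{s^3}-\frac{2s}{R^2}\Big)\log\frac1{|\psi(s)|}\,ds\le\frac12\log R+O(1).$$

The weight in parentheses is nonnegative and decreasing. With $T_\xi$ as in (5), its integral over $\{s\in[1,\sqrt R]:|\psi(s)|<e^{-A}\}$ is therefore at least $\{1+T_\xi(e^{-A})\}^{-2}-2/R$. Integration over $A\in[1,R]$ gives
$$\frac1{\log R}\int_1^R\frac A{\{1+T_\xi(e^{-A})\}^2}\,\frac{dA}A\le\frac12+o(1).$$
Apply Jensen's inequality with the convex function $u\mapsto u^{-d/2}$. The added 1 can then be discarded, because the logarithmic mean of $A^{-d/2}$ tends to zero. Thus
$$\liminf_{R\to\infty}\frac1{\log R}\int_1^R\frac{T_\xi(e^{-A})^d}{A^{d/2}}\,\frac{dA}A\ge2^{d/2}.$$
Integrating over $\xi$, and using Fatou's lemma and (5), we get (17). ∎

*Proof of Theorem 4.* Put $x_j=U^{\leftarrow}(2^j)$ and $t_j=V^{\leftarrow}(2^j)$. The two integral conditions say that $(x,t)$ is admissible.

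Suppose that they hold, and take $f$ and $C$ from Lemma 2. Let $u=|y|/(2C)$. If $u\ge1$ and $U(u)\ge2^j$, then $x_j\le u$, so $f(y)\le Cn_j^{-64}\le Ce^{-2^{j+1}}$. Taking the largest such $j$, or letting $j\to\infty$ when $U(u)=\infty$, gives $f(y)\le Ce^{-U(u)}$. In the remaining cases $U(u)\le\max\{1,U(1)\}$, and it suffices that $f$ is bounded. The bound for $\varphi_f$ is obtained in the same way.

Conversely, let $g$ satisfy the two bounds. The function $e^{-U(c|y|)/2}$ is integrable. So, after multiplying $g$ by a small constant, we have
$$\int|g|\le1,\qquad\int_{|y|>x_{j+1}/c}|g|\le\frac1{n_j},\qquad\lambda_g(1/n_j)\le\frac{2t_j}c.$$
Lemma 1 gives $\sum_{i\le j}2^i/x_{i+1}\lesssim t_j$ and $S_j(t)\lesssim x_{j+1}$. The first bound implies $S_j(x)\lesssim t_j$. The second, together with (3), implies $S_{j+1}(t)\lesssim x_{j+1}$. Hence $(x,t)$ is admissible. ∎

## References

Chacón, J. E., Montanero, J. and Nogales, A. G. (2007). A note on kernel density estimation at a parametric rate. *J. Nonparametr. Stat.* **19**, 13–21. arXiv:1111.4542.

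Davis, K. B. (1977). Mean integrated square error properties of density estimates. *Ann. Statist.* **5**, 530–535.

Debrouwere, A. and Vindas, J. (2018). On the non-triviality of certain spaces of analytic functions. Hyperfunctions and ultrahyperfunctions of fast growth. *Rev. R. Acad. Cienc. Exactas Fís. Nat. Ser. A Mat.* **112**, 473–508.

Efromovich, S. (2008). Adaptive estimation of and oracle inequalities for probability densities and characteristic functions. *Ann. Statist.* **36**, 1127–1155.

Gelfand, I. M. and Shilov, G. E. (1968). *Generalized Functions, Vol. 2*. Academic Press.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* **1**, 59–79.

Glad, I. K., Hjort, N. L. and Ushakov, N. G. (2007). Density estimation using the sinc kernel. Preprint Statistics 2/2007, NTNU. arXiv:2605.07967.

Hardy, G. H. (1933). A theorem concerning Fourier transforms. *J. London Math. Soc.* **8**, 227–231.

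Hirschman, I. I. (1950). On the behaviour of Fourier transforms at infinity and on quasi-analytic classes of functions. *Amer. J. Math.* **72**, 200–213.

Ibragimov, I. A. and Khasminskii, R. Z. (1982). On a density estimation within a class of entire functions. *Teor. Veroyatnost. i Primenen.* **27**, 514–524.

Ingham, A. E. (1934). A note on Fourier transforms. *J. London Math. Soc.* **9**, 29–32.

Kim, A. K. H. (2014). Minimax bounds for estimation of normal mixtures. *Bernoulli* **20**, 1802–1818.

Kim, A. K. H. and Guntuboyina, A. (2022). Minimax bounds for estimating multivariate Gaussian location mixtures. *Electron. J. Stat.* **16**, 1461–1484.

Koosis, P. (1988). *The Logarithmic Integral I*. Cambridge University Press.

Morgan, G. W. (1934). A note on Fourier transforms. *J. London Math. Soc.* **9**, 187–192.

Nazarov, F. L. (1993). Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type. *Algebra i Analiz* **5**(4), 3–66.

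Pego, R. L. (1985). Compactness in $L^2$ and the Fourier transform. *Proc. Amer. Math. Soc.* **95**, 252–254.

Shapiro, H. S. (1975). Majorant problems for Fourier coefficients. *Quart. J. Math.* **26**, 9–18.

Titchmarsh, E. C. (1939). *The Theory of Functions*, 2nd ed. Oxford University Press.

Watson, G. S. and Leadbetter, M. R. (1963). On the estimation of the probability density, I. *Ann. Math. Statist.* **34**, 480–491.
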